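# Identifiability of mixtures from one product of linear factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elmore, Hall and Neeman proved that, in characteristic zero, the moment map of a mixture of $r$ product distributions on $n$ binary variables is birational onto its image, modulo relabelling, once $n$ is large in terms of $r$. We give a short proof for $r\ge 2$ and $n\ge 2r-1$, in which two different mixtures are told apart by one product of linear factors. For $n\ge 2r$ we deduce their theorem on fixed mixing proportions. A variant using interpolation lowers the two bounds to $2\lceil\log_2 r\rceil+1$ and $2\lceil\log_2 r\rceil+2$.

## 0. Introduction.

This note gives a new proof of the main theorems of Elmore, Hall and Neeman [4]. We start with an example, pass to the algebraic formulation, and state the theorems. The comparison with earlier proofs closes the introduction.

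A factory has two production lines, and every item it makes undergoes three tests. Line $i$ supplies a fraction $\pi_i$ of the items. An item from that line passes the tests independently, with probabilities $x_{i1},x_{i2},x_{i3}$. A buyer who cannot tell which line made an item can still estimate the probability

$$\pi_1\prod_{j\in I}x_{1j}+\pi_2\prod_{j\in I}x_{2j}$$

of passing all the tests in a given set $I$. Do these numbers determine the parameters, apart from the numbering of the lines?

Now allow $r\ge2$ lines and $n$ tests, and work over a field $k$ of characteristic zero. These assumptions on $r$ and $k$ hold throughout. A point of $\mathbb A^{(n+1)r}$ is a matrix $x=(x_{ij})$, with $1\le i\le r$ and $0\le j\le n$, whose entries $x_{i0}$ represent the mixing proportions. For $I\subset\{1,\dots,n\}$ put

$$\Phi_I(x)=\sum_{i=1}^r x_{i0}\prod_{j\in I}x_{ij}.$$

These polynomials are unchanged when the symmetric group $\Sigma_r$ permutes the rows of $x$, so they define a morphism

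$$\Phi:\mathrm{Sym}^r\mathbb A^{n+1}\longrightarrow\mathbb A^{2^n}.$$

**THEOREM 0.1.** — *If $n\ge 2r-1$, then $\Phi$ is birational onto the closure of its image.*

The *exceptional locus* of $\Phi$ is the set of points at which the map to this closure fails to be a local isomorphism. The second theorem concerns mixing proportions that are prescribed in advance.

**THEOREM 0.2.** — *Suppose $n\ge 2r$. Given $\pi_1,\dots,\pi_r\in k$, let $Z\subset\mathbb A^{(n+1)r}$ be defined by $x_{i0}=\pi_i$ for $1\le i\le r$. The image of $Z$ in $\mathrm{Sym}^r\mathbb A^{n+1}$ lies in the exceptional locus of $\Phi$ exactly when some $\pi_i$ is zero.*

Thus Theorems 0.2 and 0.4 of [4] hold for all $n>C(r)$ with $C(r)=2r-1$. The constant obtained in [4] has order $r\ln r$. The following refinement is proved last, and the first two theorems do not depend on it.

**THEOREM 0.3.** — *Let $m=\lceil\log_2r\rceil$. The conclusion of Theorem 0.1 holds for $n\ge 2m+1$, and that of Theorem 0.2 for $n\ge 2m+2$.*

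We turn to earlier work. The proof in [4] starts from generators of the ring of multisymmetric polynomials. It rewrites them in terms of the $\Phi_I$ by a count of relations, a repeated lowering of degrees, and an antisymmetrisation.

Allman, Matias and Rhodes [1, Theorem 4 and Corollary 5] proved generic identifiability for $n\ge2\lceil\log_2r\rceil+1$, also with fixed positive proportions. They deduce it from Kruskal's uniqueness theorem for tensor decompositions [7]; see [9] for a more recent proof of that theorem. Over $\mathbb C$, Casarotti and Mella [3] use deeper geometry to reach $r\le\lfloor 2^n/(n+1)\rfloor-1$ for $n\ge5$. So our ranges for birationality are known, and our contribution is the proof.

The simplest earlier argument we know replaces Kruskal's theorem by diagonalisation. It goes back to Anderson [2], and for tensors it is often named after Jennrich; see [8], and [5, §3.1] for the present model. One shows that two matrices of monomials have rank $r$, reduces two matrices of moments to size $r\times r$, and diagonalises their quotient. One then matches up eigenvectors and solves linear systems for the parameters.

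The work closest to ours is that of Tahmasebi, Motahari and Maddah-Ali [11, Theorem 3]. For real parameters they prove a stronger form of our Proposition 3.3, in which only one of the two mixtures need be separated. That form also follows from the extension of Kruskal's theorem in [10]. Their proof is an induction on $r$, with two cases. The notion of separation is taken from their paper, and they already remove a component by spending one variable on a linear factor. Matchings of components with variables also occur in [6].

Our shortcut has two steps. First, to prove birationality it is enough to compare the generic mixture with its conjugates under field automorphisms, and then *both* mixtures are separated. Second, for two separated mixtures the triangle inequality for Hamming distance lets us choose all the linear factors at once. The proof of Theorem 0.1 therefore needs no induction on $r$, no rank computation, no eigenvectors and no generators for invariants. Theorem 0.2 asks for a regular inverse, which is more than injectivity. We derive it from Theorem 0.1 by absorbing one column of $x$ into the weights.

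Section 1 recalls the statistical meaning of $\Phi$, and Section 2 fixes notation. The test polynomial is constructed in Section 3, and the theorems are proved in Section 4.

## 1. Statistical motivation.

Let a random vector $(Y_1,\dots,Y_n)$ be drawn from the $i$-th of $r$ populations with probability $\pi_i$. Assume that within each population its coordinates are independent, with distribution functions $F_{ij}$. Choose thresholds $t_1,\dots,t_n$, and set $x_{i0}=\pi_i$ and $x_{ij}=F_{ij}(t_j)$. Then

$$\Phi_I(x)=\Pr\,(Y_j\le t_j\ \text{ for all } j\in I),$$

which can be estimated without knowing the population of any observation. No parametric form is imposed on the $F_{ij}$. For $n\ge2r-1$, Theorem 0.1 recovers the $\pi_i$ and the $F_{ij}(t_j)$ up to relabelling, provided $x$ avoids a certain proper subvariety.

## 2. Notation and background.

We write $\Sigma$ for $\Sigma_r$, and put

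$$S=k[x],\qquad K=k(x),\qquad R=k[\Phi_I],\qquad L=k(\Phi_I),$$

where $I$ runs over all subsets of $\{1,\dots,n\}$. The symmetric power is $\mathrm{Spec}\,S^\Sigma$ and has function field $K^\Sigma$. The closure of the image of $\Phi$ is $\mathrm{Spec}\,R$. Birationality therefore means that the inclusion $L\subset K^\Sigma$ is an equality.

Let $\Omega$ be a field. For $p,q\in\Omega^n$, the *Hamming distance* $d(p,q)$ is the number of coordinates in which $p$ and $q$ differ. A polynomial in $\Omega[X_1,\dots,X_n]$ is *multilinear* if its degree in each variable is at most one.

**DEFINITION 2.1.** — A *mixture* over $\Omega$ is a list of $r$ pairs $(a_i,p_i)$, with $0\ne a_i\in\Omega$ and $p_i=(p_{i1},\dots,p_{in})\in\Omega^n$. It is *separated* if $d(p_i,p_s)=n$ whenever $i\ne s$. Its *moments* are the values of the $\Phi_I$ at the matrix with rows $(a_i,p_i)$.

If two mixtures $(a_i,p_i)$ and $(b_i,q_i)$ have the same moments, then by linearity

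$$\sum_{i=1}^r a_if(p_i)=\sum_{i=1}^r b_if(q_i)\qquad\text{for every multilinear } f. \tag{$*$}$$

*Remark 2.2.* — We use one textbook fact about fields: *if $\Omega$ is algebraically closed of characteristic zero and $F$ is a subfield, then every $h\in\Omega\setminus F$ is moved by an automorphism of $\Omega$ fixing $F$.*

To see this, let $T$ be a transcendence basis of $\Omega$ over $F$. If $h$ is algebraic over $F$, then $h\notin F(T)$, and the extension $\Omega/F(T)$ is Galois. If $h$ is transcendental, choose $T$ to contain it, send $h$ to $h+1$, fix the rest of $T$, and extend to $\Omega$.

## 3. Preliminary results.

**LEMMA 3.1.** — *Let $p,z_1,\dots,z_s\in\Omega^n$ satisfy $d(p,z_t)\ge t$ for every $t$. Then some multilinear polynomial over $\Omega$ vanishes at all the $z_t$ but not at $p$.*

*Proof.* — For $t=1,\dots,s$ in turn, pick an unused coordinate $j_t$ in which $z_t$ differs from $p$. This is possible because there are at least $t$ coordinates in which they differ, and only $t-1$ have been used. The polynomial

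$$f=\prod_{t=1}^s\,(X_{j_t}-z_{t,j_t})$$

has the required properties. □

*Illustration 3.2.* — Take two separated mixtures with $r=2$ and $n=3$, and suppose $p_1$ is neither $q_1$ nor $q_2$. In each coordinate at most one $q_i$ agrees with $p_1$. So one of them, say $q_2$, differs from $p_1$ in at least two coordinates. After renumbering the coordinates we have $q_{11}\ne p_{11}$ and $q_{22}\ne p_{12}$. Then

$$(X_1-q_{11})(X_2-q_{22})(X_3-p_{23})$$

vanishes at $q_1$, $q_2$ and $p_2$ but not at $p_1$, so $(*)$ fails. The general case is no harder.

**PROPOSITION 3.3.** — *If $n\ge2r-1$, two separated mixtures with the same moments are equal up to order.*

*Proof.* — Call the mixtures $(a_i,p_i)$ and $(b_i,q_i)$, and suppose that $p_1$ is none of the $q_i$. Number the $q_i$ so that $q_1$ is nearest to $p_1$. For $i\ge2$,

$$2r-1\le n=d(q_1,q_i)\le d(q_1,p_1)+d(p_1,q_i)\le 2\,d(p_1,q_i),$$

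so $d(p_1,q_i)\ge r$. The distances from $p_1$ to the $2r-1$ points

$$q_1,\quad q_2,\dots,q_r,\quad p_2,\dots,p_r$$

are therefore at least

$$1,\quad r,\dots,r,\quad 2r-1,\dots,2r-1.$$

Lemma 3.1 gives a multilinear $f$ which vanishes at all these points but not at $p_1$. Now $(*)$ reads $a_1f(p_1)=0$, a contradiction.

The same applies to every $p_i$. Since the $p_i$ are distinct, we may renumber so that $q_i=p_i$ for all $i$. Finally, Lemma 3.1 gives a multilinear $f$ which is non-zero at $p_i$ and vanishes at the other $p_s$. For this $f$, $(*)$ gives $a_i=b_i$. □

## 4. Proofs of the main theorems.

*Proof of Theorem 0.1.* — Let $\Omega$ be an algebraic closure of $K$, and let $\sigma$ be an automorphism of $\Omega$ fixing $L$. The rows of the matrix of indeterminates $x$ form a separated mixture over $\Omega$. So do the rows of $\sigma(x)$, because $\sigma$ is injective. The two have the same moments, since $\Phi_I(\sigma(x))=\sigma(\Phi_I(x))=\Phi_I(x)$.

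By Proposition 3.3, $\sigma$ permutes the rows of $x$. It therefore fixes every element of $K^\Sigma$, and Remark 2.2 gives $K^\Sigma=L$. □

For the second theorem, observe that the products $x_{i0}x_{in}$ remain generic on $Z$ when the $\pi_i$ are non-zero. We use them as weights.

*Proof of Theorem 0.2.* — If $\pi_i=0$, then on $Z$ the $\Phi_I$ do not depend on $x_{i1}$. Every point of $Z$ thus lies on a line along which they are constant. The map to the symmetric power is finite, so the image of this line is a curve, and $\Phi$ contracts it. Hence the image of $Z$ lies in the exceptional locus.

Now assume that no $\pi_i$ is zero, and consider the ring

$$\mathcal O=\{u/v\ :\ u,v\in R,\ v|_Z\ne0\}\subset K.$$

We show that $S^\Sigma\subset\mathcal O$, which is the form the assertion takes in [4, Remark 2.7]. This suffices. Indeed $S^\Sigma$ is a finitely generated $k$-algebra, so there is then a single $v\in R$ with $v|_Z\neq0$ and $S^\Sigma[1/v]=R[1/v]$. Thus $\Phi$ is a local isomorphism on the open set $v\ne0$, which meets the image of $Z$.

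Let $y$ be the $r\times n$ matrix with rows

$$(x_{i0}x_{in},\ x_{i1},\dots,x_{i,n-1}),$$

and let $E=k(y)$, a $\Sigma$-stable subfield of $K$. The entries of $y$ are algebraically independent, even after restriction to $Z$. For $I\subset\{1,\dots,n-1\}$ we have

$$\Phi_I(y)=\Phi_{I\cup\{n\}}(x).$$

By Theorem 0.1, with $n-1$ in place of $n$, every element of $E^\Sigma$ is a quotient of polynomials in these elements of $R$. The denominator is a non-zero polynomial in $y$, so it does not vanish identically on $Z$. Hence $E^\Sigma\subset\mathcal O$.

Let $ER\subset K$ be the ring of finite sums $\sum e_tu_t$ with $e_t\in E$ and $u_t\in R$. If such a sum is $\Sigma$-invariant, averaging over $\Sigma$ lets us take all the $e_t$ in $E^\Sigma$. Therefore

$$(ER)^\Sigma\subset\mathcal O.$$

The points $p'_s=(x_{s1},\dots,x_{s,n-1})\in E^{n-1}$ have mutual distance $n-1\ge r-1$. By Lemma 3.1 and rescaling, there is a multilinear $f_i$ over $E$ which is $1$ at $p'_i$ and $0$ at the other $p'_s$. Then

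$$x_{i0}=\sum_{s=1}^r x_{s0}f_i(p'_s)$$

is an $E$-linear combination of the $\Phi_I(x)$, so $x_{i0}\in ER$.

It follows that the invariant $w=x_{10}\cdots x_{r0}$ lies in $\mathcal O$. It restricts to a non-zero constant on $Z$, so it is a unit of $\mathcal O$. For $h\in S^\Sigma$ and large $N$, the invariant $w^Nh$ is a polynomial in the $x_{i0}$ and the entries of $y$. Thus $w^Nh\in(ER)^\Sigma\subset\mathcal O$, and so $h\in\mathcal O$. □

The two theorems of [4] are now proved. To reach the logarithmic bound we replace products of linear factors by interpolating polynomials. The next lemma is well known (compare [1] and [6, §1]). The argument that follows it is essentially the diagonalisation method of [2] and [8], written in dual bases.

**LEMMA 4.1.** — *Let $\Omega$ contain $k$, let $p_1,\dots,p_r\in\Omega^n$, and let $A$ be a set of $m$ coordinates with $2^m\ge r$. Suppose that the $p_{sj}$ with $j\in A$ are algebraically independent over $k$. Then for each $i$ there is a multilinear polynomial in the $X_j$, $j\in A$, which is $1$ at $p_i$ and $0$ at the other $p_s$. Its coefficients may be taken in the field generated over $k$ by these $p_{sj}$.*

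*Proof.* — Choose distinct multilinear monomials $\mu_1,\dots,\mu_r$ in these variables. Up to sign, the $r!$ terms of $\det(\mu_t(p_s))$ are distinct monomials in the $p_{sj}$. So the determinant is non-zero, and a linear combination of the $\mu_t$ takes the prescribed values. □

*Proof of Theorem 0.3.* — Let $n\ge2m+1$. Take $\sigma$ as in the proof of Theorem 0.1, and write $(a_i,p_i)$ and $(b_i,q_i)$ for the rows of $x$ and $\sigma(x)$. We need only show that these mixtures are equal up to order. Lemma 4.1 applies to each of them. Choose disjoint $m$-element sets $A,B\subset\{1,\dots,n-1\}$.

Fix $i$, and let $f$ be the polynomial of Lemma 4.1 for $p_i$ and $A$. By $(*)$,

$$\sum_s b_sf(q_s)=a_i\ne0,$$

so $f(q_s)\ne0$ for some $s$. For any such $s$, let $g$ be the polynomial of Lemma 4.1 for $q_s$ and $B$. Applying $(*)$ to $fg\cdot(X_n-p_{in})$ gives

$$0=b_sf(q_s)(q_{sn}-p_{in}).$$

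Hence $q_{sn}=p_{in}$. The last coordinates of $q_1,\dots,q_r$ are distinct, so this equation determines $s$, and $f$ vanishes at every other $q_t$.

For $j\notin A$, applying $(*)$ to $f\cdot(X_j-p_{ij})$ now gives $q_{sj}=p_{ij}$. Exchanging $A$ and $B$ gives the same for $j\notin B$, with the same $s$, since $s$ is determined by $q_{sn}=p_{in}$. So $q_s=p_i$, and the first displayed equation becomes $b_s=a_i$. As $i$ was arbitrary, the mixtures are equal up to order, and $K^\Sigma=L$ as before.

The proof of Theorem 0.2 used the size of $n$ only to obtain birationality for $n-1$ and to construct the $f_i$. When $n\ge2m+2$, the first is what we have just proved, and Lemma 4.1 supplies the second. □
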